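# Honest-but-Curious Oblivious Transfer over Independent-Erasure Broadcast Channels: The Capacity Region to Within One Bit per Packet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender broadcasts $\ell$-bit packets to $M$ receivers, who lose them independently, and must perform a separate $1$-of-$N_i$ string oblivious transfer (OT) with each receiver $i$. The users are honest-but-curious, public discussion is unlimited, and specified coalitions of receivers may pool their views. We give an explicit polytope that is achievable and is within one bit per packet, for each receiver, of the capacity region. This holds for every $M$, every $\ell$, all erasure probabilities in $(0,1)$ and every family of coalitions.

The polytope is exactly the region of protocols in which the receivers' messages depend on their channel outputs only through the erasure patterns. For $1$-of-$2$ OT with unrestricted collusion, it equals the capacity region if and only if at most one erasure probability exceeds $1/2$. In the two-receiver binary case left open by Mishra, Dey, Prabhakaran and Diggavi, the sum capacity is strictly above their inner bound and strictly below their sum-rate outer bound $\epsilon_1\epsilon_2$. We do not determine its exact value.

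## I. Introduction

In oblivious transfer, a receiver obtains one of several strings held by a sender. The sender must not learn which string was taken, and the receiver must learn nothing about the others. OT suffices for general secure two-party computation [2], and it can be realized unconditionally from a noisy channel [3]. Nascimento and Winter [4] introduced the OT capacity of a channel. Ahlswede and Csiszár [5] showed that it is $\min\{\epsilon,1-\epsilon\}$ for a binary erasure channel with honest-but-curious users. Later two-party work includes a stronger converse [6], the capacity of $K$-of-$N$ OT over erasure channels [7], and interactive protocols for channels without erasures [8], [9].

Mishra, Dey, Prabhakaran and Diggavi [1] took the question to broadcast channels. They treated a passive eavesdropper, and a gap they left for degraded channels was closed by Pei, Kang and Liu [10]. They also treated two legitimate receivers, each of whom wants an OT, when any two users may collude. For independent erasures they found this capacity region unless both erasure probabilities exceed $1/2$. In that remaining regime their inner and outer bounds differ only in the sum-rate constraint, which is respectively
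$$\epsilon_1\epsilon_2-(2\epsilon_1-1)(2\epsilon_2-1)\qquad\text{and}\qquad\epsilon_1\epsilon_2 .\tag{1}$$
They suggested that the converse could be tightened. Aghaee, Deppe and Boche [11] have since studied two receivers over general broadcast channels. For erasure channels they report a matching region without collusion, under a definition that does not hide one receiver's strings from the other, and they give bounds with collusion.

Each converse in [1] treats the network as two opposing groups. Such an argument ignores the fact that the receivers can coordinate only by talking in front of the sender. We show that this restriction determines the capacity region up to one bit.

### A. Contributions and organization of the paper

All results are for independent erasures and honest-but-curious users.

- We determine the capacity region to within one bit per packet for any number of receivers, any numbers of strings and any family of coalitions (Theorem 1). After normalization by the packet length, this gives the exact region for long packets. For protocols based only on erasure patterns, the region is exact at every packet length.
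- For two receivers with $\epsilon_1,\epsilon_2>1/2$, the binary sum capacity lies strictly between the two numbers in (1) (Theorem 2). Protocols based on erasure patterns, which are optimal for two parties, are therefore suboptimal for three.
- For $1$-of-$2$ OT with unrestricted collusion, we identify exactly when the polytope is the capacity region (Theorem 3).

Our converse resamples each receiver's output under every choice he might have made, and counts the packets that none of these outputs contains. The count is controlled by a separately convex function of posterior probabilities that move one at a time. This device goes back to bi-martingales [12] and is familiar from interactive source coding [13] and information complexity [14]. Comparing executions with different choices is standard in OT converses [1], [5]. The additional step here is to convert the packet count into a rate bound when messages may depend on packet contents.

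Section II states the model and results, and Sections III–V prove them. Sections VI and VII give a summary and open problems. The Appendix contains the hashing argument.

## II. Problem Statement and Results

### A. Notation

Logarithms are to base $2$, and $h$ is the binary entropy function. We write $[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. The complement of a bit $u$ is $\bar u$. A set used as a subscript denotes the corresponding tuple.

### B. Independent oblivious transfers over a broadcast channel

Alice transmits packets from $\{0,1\}^\ell$. Receiver $i\in[M]$ sees each packet with probability $1-\epsilon_i$ and an erasure otherwise, where $0<\epsilon_i<1$. Erasures are independent across receivers and time.

For each $i$, Alice has $N_i\ge2$ strings $K_{i,u}$, $0\le u<N_i$, of $m_i$ bits each. Receiver $i$ has a choice $U_i\in\{0,\dots,N_i-1\}$. All strings and choices are independent and uniform.

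**Definition 1.** In a *protocol* of length $n$, Alice transmits packets $X=(X_1,\dots,X_n)$ and receiver $i$ observes $Y_i$. The users may exchange public messages before, between and after the transmissions. Everything a user sends may depend on private coins and on all that the user has seen. The transcript so far determines who acts next and when to stop, and the final transcript $\Lambda$ is finite with probability one.

The views are $V_A=(K,X,\Lambda)$ and $V_i=(U_i,Y_i,\Lambda)$. Receiver $i$ outputs $\hat K_i=f_i(U_i,Y_i,\Lambda)$.

Fix a nonempty family $\mathcal T$ of nonempty subsets of $[M]$, called *coalitions*. Let $\bar K_T$ be the list of all strings other than $K_{i,U_i}$, $i\in T$.

**Definition 2.** A vector $R$ is *achievable* if there are protocols with $m_i/n\to R_i$ and
$$P[\hat K_i\ne K_{i,U_i}]\to0\quad\text{for all } i,\tag{2}$$
$$I(\bar K_T,U_{T^c};V_T)\to0\quad\text{for all } T\in\mathcal T,\tag{3}$$
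$$I(U_{T^c};V_A,V_T)\to0\quad\text{for all } T\subseteq[M].\tag{4}$$
The *capacity region* $\mathcal R_\ell$ is the closure of the set of achievable vectors.

Collusion is *unrestricted* if $\mathcal T$ contains every nonempty set. The $2$-private problem of [1, Section II-D] is the case of unrestricted collusion with $M=N_1=N_2=2$ and $\ell=1$.

**Definition 3.** A protocol is *pattern-only* if each receiver's messages depend on his channel output only through the set of erased positions. Alice is unrestricted.

The erasure protocol of [5] and the two-receiver protocol of [1] are pattern-only.

For $0\le j\le N$, let $g_{N,j}:[0,1]\to[0,1]$ be the piecewise linear function with nodes
$$g_{N,j}(t/N)=\binom tj\Big/\binom Nj,\qquad t=0,\dots,N .$$
It is $N$-Lipschitz and nonincreasing in $j$. It is convex because $\binom{t+1}j-\binom tj$ is nondecreasing in $t$. In particular, $g_{N,0}=1$, $g_{N,1}(e)=e$ and $g_{2,2}(e)=(2e-1)^+$.

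Call $(T,\mathbf s)$ *admissible* if $T\in\mathcal T$ and the integers $s_i\ge0$ satisfy $j_i:=s_i+\mathbf 1[i\in T]\le N_i$. Put
$$d_T=\prod_{i\in T}\epsilon_i,\qquad\rho_{T,\mathbf s}=\prod_{i=1}^Mg_{N_i,j_i}(\epsilon_i),$$
$$\mathcal P=\Big\{R\in\mathbb R_+^M:\ \sum_is_iR_i\le d_T-\rho_{T,\mathbf s}\ \text{ for all admissible }(T,\mathbf s)\Big\}.$$

**Theorem 1 (Capacity region to within one bit).** *For every $\ell\ge1$:*

*(a) $\ell\mathcal P\subseteq\mathcal R_\ell$.*

*(b) Every $R\in\mathcal R_\ell$ satisfies, for all admissible $(T,\mathbf s)$,*
$$\sum_is_iR_i\le\ell\,(d_T-\rho_{T,\mathbf s})+d_T\,h(\rho_{T,\mathbf s}/d_T).\tag{5}$$
*Consequently $((R_i-1)^+)_{i\in[M]}\in\ell\mathcal P$, and $\mathcal R_\ell/\ell\to\mathcal P$ as $\ell\to\infty$.*

*(c) The closure of the set of vectors achievable by pattern-only protocols is exactly $\ell\mathcal P$.*

The proof is in Section III. Its converse parts use only (2), $I(\bar K_T;V_T)=o(n)$ and $I(U;V_A)\to0$. The theorem therefore also holds if Alice is not allowed to collude.

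For $1$-of-$2$ OT with unrestricted collusion, the constraints defining $\mathcal P$ reduce to
$$\sum_{i\in S}R_i\le\prod_{i=1}^M\epsilon_i-\prod_{i\notin S}\epsilon_i\prod_{i\in S}(2\epsilon_i-1)^+,\qquad S\subseteq[M].\tag{6}$$
For example, let every $\epsilon_i$ equal $M/(M+1)$, and let $d=\prod_i\epsilon_i$. Outer bounds of the type used in [1] allow sum rate $\ell d$. Theorem 1 shows that the sum capacity is within one bit of $\ell d\,(1-(1-1/M)^M)$.

### C. Two receivers with erasure probabilities above one half

**Theorem 2 (Sum capacity for two receivers).** *Let $M=N_1=N_2=2$, let collusion be unrestricted, and let $\epsilon_1,\epsilon_2\in(1/2,1)$. Put $d=\epsilon_1\epsilon_2$, $\rho=(2\epsilon_1-1)(2\epsilon_2-1)$ and $C_\ell=\max_{R\in\mathcal R_\ell}(R_1+R_2)$. There is $\Delta>0$, depending only on $\epsilon_1,\epsilon_2$, such that for every $\ell\ge1$,*
$$\ell(d-\rho)+\Delta\ \le\ C_\ell\ \le\ \min\Big\{\ell(d-\rho)+d\,h(\rho/d),\ \ \ell d-\rho^2/2\Big\}.$$

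The proof is in Section IV. Our $\Delta$ is extremely small. What matters is that it is positive and independent of $\ell$, so the additive term in (5) cannot be replaced by one that vanishes as $\ell$ grows.

For $\ell=1$, the inner region of [1] is thus never the capacity region in this regime. Their outer region is too large whenever it contains a point of sum rate $d$, that is, whenever $\epsilon_1+\epsilon_2\ge3\epsilon_1\epsilon_2$.

For $\ell=1000$ and $\epsilon_1=\epsilon_2=2/3$, the arguments of [1] place $C_\ell$ between $333.3$ and $444.5$. Theorem 2 places it between $333.3$ and $333.7$.

### D. When the polytope is the capacity region

**Theorem 3 (Exactness).** *Let $M\ge2$, let every $N_i=2$, and let collusion be unrestricted. For every $\ell\ge1$, we have $\mathcal R_\ell=\ell\mathcal P$ if and only if at most one $\epsilon_i$ exceeds $1/2$.*

The proof is in Section V.

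## III. The Capacity Region to Within One Bit: Proof of Theorem 1

### A. Achievability

A *round* of length $n_0$ is a procedure that does not involve Alice's strings. Alice transmits $n_0$ independent uniform packets, and a discussion with finitely many possible transcripts follows. Alice then computes *raw keys* $B_{i,u}$ from her view. Two properties are required, where views refer to the round.

- **(R1)** $B_{i,U_i}$ is a function of $V_i$.
- **(R2)** For each $i$, the law of $(V_A,V_{[M]\setminus\{i\}})$ given $U=\mathbf u$ does not depend on $u_i$.

By (R2), the law of $(V_A,V_T)$ given $U=\mathbf u$ depends only on $\mathbf u_T$. Write $H_{\mathbf u}$ for entropy given $U=\mathbf u$. A set $\mathcal S$ of pairs $(i,u)$ is *forbidden* for $(T,\mathbf u)$ if it contains no pair $(i,u_i)$ with $i\in T$.

**Lemma 1.** *Suppose that a round and a vector $R\ge0$ satisfy*
$$n_0\sum_{(i,u)\in\mathcal S}R_i\le H_{\mathbf u}(B_{\mathcal S}\mid V_T)\tag{7}$$
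*for all $T\in\mathcal T$, all $\mathbf u$, and all $\mathcal S$ forbidden for $(T,\mathbf u)$. Then $R\in\mathcal R_\ell$, using protocols in which the receivers speak only within repetitions of the round.*

The proof, by universal hashing, is in the Appendix.

**Lemma 2.** *If (7) holds for $T=[M]$, for all $\mathbf u$ and all forbidden $\mathcal S$, then it holds for every $T$.*

*Proof.* Fix $T$, $\mathbf u$ and a forbidden $\mathcal S$. Let $\mathcal S_0=\mathcal S\cap\{(i,u_i):i\notin T\}$ and $\mathcal S_1=\mathcal S\setminus\mathcal S_0$. Choose $\mathbf u'$ that agrees with $\mathbf u$ on $T$ and differs from it in every other coordinate. By (R2) and then (R1),
$$\begin{aligned}H_{\mathbf u}(B_{\mathcal S}\mid V_T)&=H_{\mathbf u'}(B_{\mathcal S_0}\mid V_T)+H_{\mathbf u}(B_{\mathcal S_1}\mid V_T,B_{\mathcal S_0})\\&\ge H_{\mathbf u'}(B_{\mathcal S_0}\mid V_{[M]})+H_{\mathbf u}(B_{\mathcal S_1}\mid V_{[M]}).\end{aligned}$$
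The sets $\mathcal S_0$ and $\mathcal S_1$ are forbidden for $([M],\mathbf u')$ and $([M],\mathbf u)$ respectively. Adding their inequalities gives (7). ∎

Let $\mathsf J_i$ be the following law on subsets of $\{0,\dots,N_i-1\}$. The size of the subset takes at most two adjacent values and has mean $N_i(1-\epsilon_i)$. Given its size, the subset is uniform. Such a subset avoids any fixed set of $j$ elements with probability $g_{N_i,j}(\epsilon_i)$.

> **Protocol 1 (a round of length one).**
> 1. Alice transmits one uniform packet.
> 2. Receiver $i$ publishes a *label* $J_i$ drawn from $\mathsf J_i$. He conditions on $U_i\in J_i$ if he received the packet, and on $U_i\notin J_i$ otherwise.
> 3. The raw key $B_{i,u}$ is the packet if $u\in J_i$, and is empty otherwise.

Under $\mathsf J_i$, each element is included with probability $1-\epsilon_i$. Hence $J_i$ has law $\mathsf J_i$ for every value of $U_i$, which gives (R2). Property (R1) is immediate.

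Let $\mathcal S$ be forbidden for $(T,\mathbf u)$ and contain $s_i$ pairs for receiver $i$. The coalition misses the packet with probability $d_T$. With probability $\rho_{T,\mathbf s}$, it misses the packet and $B_{\mathcal S}$ is empty. The labels are independent of the packet, so
$$H_{\mathbf u}(B_{\mathcal S}\mid V_T)=\ell(d_T-\rho_{T,\mathbf s}).$$
Lemma 1 proves (a) and the achievability in (c). Lemma 2 justifies the reduced description (6).

### B. Converse

Fix a sequence of protocols achieving $R$, and an admissible pair $(T,\mathbf s)$ with $\mathbf s\ne0$. Abbreviate $d=d_T$, $\rho=\rho_{T,\mathbf s}$ and $g_i=g_{N_i,j_i}$. Then $\rho<d$.

#### 1) A normal form

We may assume that Alice begins by transmitting $n$ independent uniform packets $X$, and that everything afterwards is public. To arrange this, whenever the original protocol would transmit $X'_t$, she publishes $X_t\oplus X'_t$. These new messages are uniform and independent of the original execution. Each new view is equivalent to the old view together with these messages. Thus (2)–(4) and the pattern-only property are preserved.

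Put $A=(K,X)$. Since the users' coins are independent,
$$P[\Lambda=\lambda\mid A=a,\ (U_i,Y_i)=(u_i,y_i)\ \forall i]=\psi_\lambda(a)\prod_i\phi_{i,\lambda}(u_i,y_i).\tag{8}$$
Each factor is the probability that one user sends the messages ascribed to that user by $\lambda$, when the others send theirs. The same factorization holds for prefixes of $\lambda$.

Extend the strategies to views that cannot occur, keeping them pattern-only if they were. The users can then be run on inputs that are inconsistent with one another. Therefore
$$\sum_\lambda\psi_\lambda(a)\prod_i\phi_{i,\lambda}(u_i,y_i)\le1\qquad\text{for all }a,\ (u_i,y_i)_{i\in[M]}.\tag{9}$$

#### 2) Outputs for the choices that were not made

Let $W_i(y|x)$ be the $n$-fold channel to receiver $i$. Suppressing the dependence on $\Lambda$, define
$$w_{i,u}(y|x)=W_i(y|x)\,\phi_{i,\Lambda}(u,y),\qquad z_{i,u}(x)=\sum_yw_{i,u}(y|x),\qquad z_i(x)=\frac1{N_i}\sum_uz_{i,u}(x).$$
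Let $\mu_{i,u}(\cdot|x)=w_{i,u}(\cdot|x)/z_{i,u}(x)$. If the denominator vanishes, use $W_i(\cdot|x)$ instead. The erasure structure gives the following property.

> **(E)** The weight $w_{i,u}(y|x)$ is unchanged when $x$ is altered at positions erased in $y$.

By (8), the pairs $(U_i,Y_i)$ are independent given $V_A$. The conditional law of $U_i$ is $\pi_i(u)=z_{i,u}(X)/(N_iz_i(X))$. Given also $U_i=u$, the law of $Y_i$ is $\mu_{i,u}(\cdot|X)$.

We can therefore generate the execution as follows. First draw $V_A$. Then draw all the variables $U_i\sim\pi_i$ and $Y_{i,u}\sim\mu_{i,u}(\cdot|X)$ independently, and set $Y_i=Y_{i,U_i}$. Let $E_{i,u}$ and $E_i$ be the erased sets of $Y_{i,u}$ and $Y_i$.

Let $\eta_n$ be the expected total variation distance between $\prod_i\pi_i$ and the uniform law. By (4) and Pinsker's inequality, $\eta_n\to0$. Let $\tilde P$ denote the modified experiment in which $U$ is uniform and independent of $V_A$ and all the $Y_{i,u}$. Probabilities under $P$ and $\tilde P$ differ by at most $\eta_n$. In particular, for every $(i,u)$,
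$$P[f_i(u,Y_{i,u},\Lambda)\ne K_{i,u}]\le N_i\big(P[\hat K_i\ne K_{i,U_i}]+\eta_n\big)\to0.\tag{10}$$

Using fresh coins, the coalition picks for each $i$ a uniform set of $s_i$ choices, avoiding $U_i$ if $i\in T$. Let $\mathcal S$ be the resulting set of pairs, and put
$$D=\bigcap_{i\in T}E_i,\qquad\Omega=D\cap\bigcap_{(i,u)\in\mathcal S}E_{i,u}.$$
Thus $D$ consists of the packets that the coalition missed. The subset $\Omega$ consists of those also absent from the outputs indexed by $\mathcal S$. No discussion can make $\Omega$ smaller on average than Protocol 1 does.

**Lemma 3.** $\mathbb E|\Omega|\ge n(\rho-o(1))$.

*Proof.* Fix a position $t$, and let $\tau_i=|\{u:t\in E_{i,u}\}|$. Under $\tilde P$, the choices of receiver $i$ that enter the definition of $\Omega$ form a uniform $j_i$-subset. These subsets are independent of each other and of the outputs. By Jensen's inequality,
$$\tilde P[t\in\Omega\mid V_A]=\prod_i\mathbb E[g_i(\tau_i/N_i)\mid V_A]\ge\prod_ig_i(\tilde e_i),\qquad\tilde e_i:=\mathbb E[\tau_i/N_i\mid V_A].$$
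Let $e_i=P[t\in E_i\mid V_A]$. Both $e_i$ and $\tilde e_i$ are averages of $P[t\in E_{i,u}\mid V_A]$ over $u$, with weights $\pi_i$ and uniform weights respectively. Hence $\mathbb E|e_i-\tilde e_i|\le\eta_n$, and
$$P[t\in\Omega]\ge\mathbb E\prod_ig_i(e_i)-\Big(1+\sum_iN_i\Big)\eta_n.$$

Let $\Lambda^r$ denote the first $r$ messages, and put $e_i^{(r)}=P[t\in E_i\mid A,\Lambda^r]$. This is a martingale that starts at $\epsilon_i$ and ends at $e_i$. By (8) for prefixes, it changes only when receiver $i$ speaks. At each step at most one coordinate moves, and the past determines which one.

Each $g_i$ is convex and nonnegative, so $\prod_ig_i(e_i^{(r)})$ is a bounded submartingale. Its final expectation is at least $\prod_ig_i(\epsilon_i)=\rho$. Summing over $t$ proves the lemma. ∎

For $0<\delta<1$, define
$$\mathcal A_\delta=\Big\{|D|\le n(d+\delta),\quad|\Omega|\ge n(\rho-\delta),\quad\pi_i(u)\ge\tfrac1{2N_i}\ \ \forall i,u\Big\}.$$
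The first and third conditions hold with probability tending to one. Lemma 3 and $|\Omega|\le n$ therefore give
$$P[\mathcal A_\delta]\ge\delta-o(1).\tag{11}$$

#### 3) From guessing to a rate bound

Put $\mathbf Y=(Y_{i,u})_{(i,u)\in\mathcal S}$. Let $w(\mathbf y|x)$ and $\mu(\mathbf y|x)$ be the products of the $w_{i,u}$ and $\mu_{i,u}$ over $\mathcal S$. The tuple $\mathbf Y$ omits the coalition's actual outputs. Its law given $(V_A,V_T,\mathcal S)$ is therefore $\mu(\cdot|X)$.

**Lemma 4.** *Let $\hat\mu$ be a subprobability distribution on tuples $\mathbf y$, determined by $(V_T,\mathcal S)$. If*
$$\liminf_nP\big[\hat\mu(\mathbf Y)\ge2^{-n\xi}\mu(\mathbf Y|X)\big]>0,$$
*then $\sum_is_iR_i\le\xi$.*

*Proof.* Let $f(\mathbf y)=(f_i(u,y_{i,u},\Lambda))_{(i,u)\in\mathcal S}$. Let $\mathcal G$ be the event that $\hat\mu(\mathbf Y)\ge2^{-n\xi}\mu(\mathbf Y|X)$ and $f(\mathbf Y)=K_{\mathcal S}$. By (10), there is $c>0$ such that $P[\mathcal G]\ge2c$ for large $n$.

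With probability at least $c$, we then have $P[\mathcal G\mid V_A,V_T,\mathcal S]\ge c$. When this happens, summing over the tuples for which $\mathcal G$ holds gives
$$\hat\mu\{\mathbf y:f(\mathbf y)=K_{\mathcal S}\}\ge c\,2^{-n\xi}.$$
At most $2^{n\xi}/c$ values of $f$ have this much mass. They form a list determined by $(V_T,\mathcal S)$, and the list contains $K_{\mathcal S}$ with probability at least $c$.

Put $m=\sum_is_im_i$. If $m>n\xi+\log(1/c)$, it follows that
$$H(K_{\mathcal S}\mid V_T,\mathcal S)\le1+m-c\,\big(m-n\xi-\log(1/c)\big).$$
On the other hand, $K_{\mathcal S}$ is part of the uniform list $\bar K_T$, and $\mathcal S$ is generated from $V_T$ and fresh coins. Thus
$$H(K_{\mathcal S}\mid V_T,\mathcal S)\ge m-I(\bar K_T;V_T)=m-o(n).$$
Together these give $m\le n\xi+o(n)$. ∎

#### 4) Two guessing rules

In both rules, the coalition first forms $\hat x$ by keeping $X$ outside $D$ and filling $D$ with uniform packets. We work on $\mathcal A_\delta$, where every $z_{i,u}(X)$ is positive.

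*First rule.* Draw $\mathbf y$ from $\mu(\cdot|\hat x)$. Let $\mathcal C$ be the set of words that agree with $X$ outside $\Omega$. For $\hat x\in\mathcal C$, property (E) gives $w(\mathbf Y|\hat x)=w(\mathbf Y|X)>0$. The law $\hat\mu$ of the guess therefore satisfies
$$\frac{\hat\mu(\mathbf Y)}{\mu(\mathbf Y|X)}\ge2^{-\ell|D|}\sum_{\hat x\in\mathcal C}\ \prod_{(i,u)\in\mathcal S}\frac{z_{i,u}(X)}{z_{i,u}(\hat x)}.\tag{12}$$

In a pattern-only protocol, $z_{i,u}(x)$ does not depend on $x$. The right side of (12) is then $2^{-\ell(|D|-|\Omega|)}$. Apply (11) and Lemma 4, and let $\delta\to0$. This gives $\sum_is_iR_i\le\ell(d-\rho)$, which completes (c).

For a general protocol, the single term $\hat x=X$ in (12) gives
$$\sum_is_iR_i\le\ell d.\tag{13}$$

*Second rule.* Pick $\omega\subseteq D$ by including each position independently with probability $\theta$. Then draw $\mathbf y$ with probability proportional to $w(\mathbf y|\hat x)$, restricted to tuples whose common erased positions within $D$ are exactly $\omega$. If the total weight is zero, make no guess.

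Suppose that $\omega=\Omega$ and $\hat x\in\mathcal C$. By (E), all the restricted weights equal those for $X$. Their total is at most $\prod_{\mathcal S}z_{i,u}(X)$. Consequently,
$$\frac{\hat\mu(\mathbf Y)}{\mu(\mathbf Y|X)}\ge\theta^{|\Omega|}\big((1-\theta)2^{-\ell}\big)^{|D|-|\Omega|}.$$
For $1/(2^\ell+1)\le\theta<1$, this expression is nondecreasing in $|\Omega|$ and nonincreasing in $|D|$. By (11) and Lemma 4,
$$\sum_is_iR_i\le\ell(d-\rho)+\rho\log\frac1\theta+(d-\rho)\log\frac1{1-\theta}.$$
If $\rho/d\ge1/(2^\ell+1)$, taking $\theta=\rho/d$ proves (5). Otherwise $d\,h(\rho/d)\ge\rho\log(d/\rho)\ge\ell\rho$, and (5) follows from (13). This includes the case $\rho=0$.

Finally, let $\mathbf s'$ be obtained from $\mathbf s$ by zeroing the coordinates with $R_i\le1$. If $\mathbf s'\ne0$, applying (5) to $\mathbf s'$ gives
$$\sum_is_i(R_i-1)^+\le\sum_is'_iR_i-1\le\ell(d-\rho_{T,\mathbf s'})\le\ell(d-\rho_{T,\mathbf s}).$$
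If $\mathbf s'=0$, the left side is zero. This completes (b). ∎

## IV. Two Receivers with Erasure Probabilities Above One Half: Proof of Theorem 2

### A. Proof of the lower bound

Call the receivers Bob and Cathy, and put $p=1-\epsilon_1$ and $q=1-\epsilon_2$. Write the labels $\{0\},\{1\},\emptyset$ of Protocol 1 as $0,1,*$. Bob's labels have probabilities $(p,p,1-2p)$, and Cathy's have probabilities $(q,q,1-2q)$. Each receiver holds exactly the packets labelled with his or her choice.

Call a position *new* if neither receiver holds it and it is labelled $\bar U_1$ by Bob or $\bar U_2$ by Cathy. A position is new with probability $d-\rho$. Protocol 1 extracts $\ell$ bits from each new position. Lemma 3 says that more new positions cannot be created on average, so we extract slightly more than $\ell$ bits from some of them.

The idea is to trade one parity bit for the secret location of one row among three. Alice selects the occasions on which this trade is made. On other occasions Cathy rearranges her labels, so that the selection costs very little.

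Set $k=1000$ and $\gamma=1/24$. The round uses a $3\times k$ array of packets. Both receivers draw labels for all positions as in Protocol 1, but initially keep them private. Each then announces whether his or her array is *special*, as follows.

- Bob considers the all-$*$ array and the six arrays in which one row is constantly $0$ or constantly $1$ and the other rows are all $*$. Each has probability at least $\beta_1=\min\{p,1-2p\}^{3k}$. He declares these arrays special at random, so that the joint probability of the array and the declaration is $\beta_1/3$ for the all-$*$ array and $\beta_1/9$ for each of the six others.
- Cathy declares her array special if all three rows equal $c^{t-1}*\bar c^{\,k-t}$ for some $t\in[k]$ and $c\in\{0,1\}$. These $2k$ arrays are equally likely. Their total probability is $\beta_2=2k\,(q^{k-1}(1-2q))^3$.

Condition on both arrays being special, and fix any values of the choices. The packets and the two receivers' erasure patterns remain independent. Bob holds nothing with probability $2/3$, and exactly row $r$ with probability $1/9$ for each $r$.

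Cathy holds the first $a$ columns if $c=U_2$, and the last $a$ columns otherwise. The pair $(a,c)$ is uniform on $\{0,\dots,k-1\}\times\{0,1\}$.

> **Protocol 2 (a round of length $3k$).**
> 1. Alice transmits the array, and the receivers make the announcements above. Unless both arrays are special, they publish their labels and finish as in Protocol 1.
> 2. Let $P_r$ be the sum modulo $2$ of the first bits of the packets in row $r$. Bob publishes $v\in\{0,1\}^3$. He sets $v_r=P_r$ if he holds row $r$, and uses fresh uniform bits elsewhere. Row $r$ is *live* if $v_r=P_r$. Alice computes the set $L$ of live rows.
> 3. If $|L|=1$, Alice says "one" with probability $\gamma$. In all other cases she says "pass".
> 4. The users continue in one of three ways.
>    - **(i) Alice said "one".** Cathy publishes her labels. Bob publishes $b=U_1$ if he holds a row. Otherwise he publishes $b=\bar U_1$ with probability $1/3$ and $b=*$ with probability $2/3$. If $b\ne*$, then $B_{1,b}$ consists of the index and contents of the live row.
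>    - **(ii) Alice said "pass" and $a\ge1$.** Cathy publishes revised labels: $U_2$ on the columns she holds and $\bar U_2$ on all others. Bob is silent.
>    - **(iii) Alice said "pass" and $a=0$.** Cathy publishes the all-$*$ array, and Alice publishes $L$. If Bob holds row $r$, he publishes $(r,U_1)$. If he holds nothing, he publishes $(r,\bar U_1)$ with probability $1/3$ for each $r\in L$, and $*$ with the remaining probability. If he publishes $(r,u)$, then $B_{1,u}$ is row $r$.
> 5. The raw key $B_{2,u}$ consists of the packets to which Cathy publicly gave label $u$. Raw keys not otherwise specified are empty.

**Lemma 5.** *Protocol 2 satisfies (R1) and (R2).*

*Proof.* Any row Bob holds is live, so in case (i) it is the unique live row. Cathy holds every packet that she publicly labels $U_2$. This gives (R1).

The messages in Step 1 depend only on the label arrays, whose laws do not depend on the choices. It remains to check (R2) when both arrays are special.

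Fix $X$ and $v$. The conditional probability that Bob holds nothing and sends $v$ is $\frac23\cdot\frac18=\frac1{12}$. For each live row, the probability that he holds it and sends $v$ is $\frac19\cdot\frac14=\frac1{36}$. Thus the law of $v$ does not depend on $U_1$.

Now fix Cathy's data and Alice's coin as well. In case (i), each of $b=0,1$ occurs together with $v$ with probability $1/36$, whatever $U_1$ is. In case (iii), the same holds for $(r,0)$ and $(r,1)$ for every $r\in L$. The message $*$ takes the remaining probability. This proves (R2) for Bob.

Alice's word is independent of Cathy's choice and labels. After "one", Cathy publishes her original labels. After "pass", she publishes the all-$*$ array with probability $1/k$. Each array with rows $c^j\bar c^{\,k-j}$, $1\le j\le k-1$, arises from exactly one pair $(a,c)$ and has probability $1/(2k)$. Neither law depends on $U_2$, which proves (R2) for Cathy. ∎

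Let $V=(V_1,V_2)$, and let $N_{\rm new}$ be the number of new positions under the *original* labels.

**Lemma 6.** *Conditioned on both arrays being special,*
$$H(B_{1,\bar U_1},B_{2,\bar U_2}\mid V)\ge\ell\,\mathbb E[N_{\rm new}]+7\cdot10^{-4}.$$

*Proof.* All quantities in this proof carry that conditioning. Let $\nu$ be the number of rows Bob does not hold, so $\mathbb E\nu=8/3$. Each such row has $k-1-a$ positions originally labelled $\bar U_2$ by Cathy. With probability $1/3$, Bob labels a row $\bar U_1$, which makes one further position new. Hence
$$\mathbb E[N_{\rm new}]=\frac83\cdot\frac{k-1}2+\frac13.\tag{14}$$

Let $a'$ be the number of columns that Cathy publicly labels $\bar U_2$. In the three cases it equals $k-1-a$, $k-a$ and $0$. Given Bob's output and either word from Alice, it is uniform on $\{0,\dots,k-1\}$. Thus
$$\mathbb E[\nu a']=\frac83\cdot\frac{k-1}2.\tag{15}$$

Just before Step 3, the packets held by neither receiver are independent and uniform given their joint view. Since $a<k$, each row not held by Bob is live with probability $1/2$, independently. Afterwards only Alice's messages change this posterior, and their likelihood depends only on $L$.

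*Case (i).* Every row not held by Bob contains an unknown packet labelled $*$ by Cathy. This packet randomizes the row's parity. The $\nu a'$ unknown packets of $B_{2,\bar U_2}$ are therefore independent of $L$, and they contribute $\ell\nu a'$ bits.

Suppose that $b=\bar U_1$, and condition on those packets as well. The index of the live row is uniform on three values. Its $*$-packet is uniform except for its first bit. So $B_{1,\bar U_1}$ contributes a further $\log3+\ell-1$ bits. The probability of case (i) with $b=\bar U_1$ is
$$\frac23\cdot\frac38\cdot\gamma\cdot\frac13=\frac\gamma{12}.$$

*Case (ii).* The key $B_{2,\bar U_2}$ contains all the unknown packets. Its entropy is $\ell\nu a'$ minus the relative entropy of their posterior from the uniform law.

Before Step 3, the event $|L|=1$ has conditional probability $\alpha=3/8$ if Bob holds nothing, and $\alpha=1/4$ otherwise. The likelihood of "pass" is $1-\gamma$ on this event and $1$ off it. Bounding relative entropy by chi-square divergence, the entropy loss is at most
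$$\frac{\gamma^2\alpha(1-\alpha)}{(1-\gamma\alpha)^2}\log e.$$
Given Bob's output, case (ii) has probability at most $1-\gamma\alpha$. Since $1-\alpha\le1-\gamma\alpha$, the expected loss is at most $\frac38\gamma^2\log e$.

*Case (iii).* If Bob publishes $(r,\bar U_1)$, neither receiver holds any packet. Row $r$ is then uniform subject to its parity, and contributes $k\ell-1$ bits. By the calculation in Lemma 5, this event is as likely as case (iii) with Bob holding a row. Its probability is
$$\frac1k\cdot\frac13\Big(1-\frac\gamma4\Big)=\frac1k\Big(\frac13-\frac\gamma{12}\Big).$$

Adding the contributions, the entropy is at least
$$\ell\,\mathbb E[\nu a']+\frac\gamma{12}\Big(\ell+\log\frac32\Big)+\Big(\frac13-\frac\gamma{12}\Big)\Big(\ell-\frac1k\Big)-\frac38\gamma^2\log e.$$
By (14) and (15), this exceeds $\ell\,\mathbb E[N_{\rm new}]$ by at least
$$\frac\gamma{12}\log\frac32-\frac1{3k}-\frac38\gamma^2\log e\ >\ 0.00203-0.00034-0.00094\ >\ 7\cdot10^{-4}.\qquad∎$$

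When the arrays are not both special, the entropy given the view is exactly $\ell N_{\rm new}$. Unconditionally, $\mathbb E[N_{\rm new}]=3k(d-\rho)$. Therefore
$$\frac1{3k}H(B_{1,\bar U_1},B_{2,\bar U_2}\mid V)\ge\ell(d-\rho)+\Delta,\qquad\Delta:=\frac{7\cdot10^{-4}\,\beta_1\beta_2}{3k}.\tag{16}$$

The round is symmetric under exchanging either receiver's labels $0$ and $1$. The entropies of the unchosen raw keys are thus the same for all values of the choices. The rates
$$R_1=\frac{H(B_{1,\bar U_1}\mid V)}{3k},\qquad R_2=\frac{H(B_{2,\bar U_2}\mid V,B_{1,\bar U_1})}{3k}$$
satisfy (7) for $T=\{1,2\}$. Lemmas 1 and 2 put them in $\mathcal R_\ell$, and (16) proves the lower bound.

### B. Proof of the upper bounds

The first upper bound is (5) with $T=\{1,2\}$ and $\mathbf s=(1,1)$. For the second, we keep this pair and bound the sum in (12) from below.

Define
$$\Gamma(\hat x)=\frac{z_1(\hat x)\,z_2(\hat x)}{z_1(X)\,z_2(X)}.$$
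On $\mathcal A_\delta$ we have $z_{i,u}(X)\ge z_i(X)/2$, and always $z_{i,u}(\hat x)\le2z_i(\hat x)$. Each summand in (12) is therefore at least $1/(16\,\Gamma(\hat x))$.

Fix a value $a$ of $A$, with packets $x$. By (8), $P[\Lambda=\lambda\mid A=a]=\psi_\lambda(a)z_1(x)z_2(x)$. For every fixed $\hat x$, averaging (9) over the choices and over outputs generated from $\hat x$ gives
$$\mathbb E[\Gamma(\hat x)\mid A=a]\le\sum_\lambda\psi_\lambda(a)\,z_1(\hat x)\,z_2(\hat x)\le1.\tag{17}$$

For $F\subseteq[n]$, let $X^F$ be $X$ with the first bit of each packet in $F$ flipped. By (17) and Markov's inequality, with probability at least $1-1/n$,
$$\sum_{F\subseteq[n]}\rho^{2|F|}\,\Gamma(X^F)\le n(1+\rho^2)^n.$$
The words $X^F$ with $F\subseteq\Omega$ belong to $\mathcal C$. On the event just described, the Cauchy–Schwarz inequality gives
$$\sum_{F\subseteq\Omega}\frac1{\Gamma(X^F)}\ \ge\ \frac{\big(\sum_{F\subseteq\Omega}\rho^{|F|}\big)^2}{\sum_{F\subseteq\Omega}\rho^{2|F|}\,\Gamma(X^F)}\ \ge\ \frac{(1+\rho)^{2|\Omega|}}{n(1+\rho^2)^n}.$$

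Insert this into (12), apply (11) and Lemma 4, and let $\delta\to0$. We obtain
$$R_1+R_2\le\ell d-2\rho\log(1+\rho)+\log(1+\rho^2).$$
Since $\log(1+\rho)\ge\rho$ and $\log(1+\rho^2)\le\rho^2\log e$, the right side is at most $\ell d-(2-\log e)\rho^2\le\ell d-\rho^2/2$. ∎

## V. When the Polytope Is the Capacity Region: Proof of Theorem 3

### A. At most one erasure probability exceeds one half

If $S$ contains a receiver with $\epsilon_i\le1/2$, the subtracted term in (6) vanishes. The additive term in (5) then vanishes too, so that constraint holds exactly.

The only remaining nonempty set is a singleton $\{i\}$ with $\epsilon_i>1/2$. For it we need
$$R_i\le\ell(1-\epsilon_i)\prod_{j\ne i}\epsilon_j.\tag{18}$$
This is the secret-key bound [16] used in [1]. We recall the argument.

In the normal form, put $T=[M]\setminus\{i\}$ and consider $I(A;U_i,Y_i\mid U_T,Y_T,\Lambda^r)$. At $r=0$ it is $n$ times the right side of (18). Given the past transcript, each message is generated from one of its two arguments or from the conditioning variables. The quantity is therefore nonincreasing in $r$. Its final value is at least $I(K_{i,U_i};Y_i\mid U_i,V_T)$, which is $m_i-o(n)$ by (2), (3) and Fano's inequality. This proves (18), and hence $\mathcal R_\ell=\ell\mathcal P$.

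### B. Two erasure probabilities exceed one half

Suppose that $\epsilon_1,\epsilon_2>1/2$. Let $d,\rho,\Delta$ be as in Theorem 2, and put $\kappa=\prod_{i\ge3}\epsilon_i$. Give the other receivers rate zero and empty raw keys.

In a round of $3k$ packets, those receivers first publish their erased sets. If all of them missed every packet, receivers $1$ and $2$ follow Protocol 2. Otherwise they follow Protocol 1 on each packet.

Always following Protocol 1 would give joint entropy $3k\ell\kappa(d-\rho)$ for the two unchosen raw keys, given $V_{[M]}$. By (16), the modification adds at least $3k\kappa^{3k}\Delta$. Lemmas 1 and 2, applied as in Section IV-A, give a point of $\mathcal R_\ell$ with
$$R_1+R_2\ge\ell\kappa(d-\rho)+\kappa^{3k}\Delta.$$
This point violates the constraint of $\ell\mathcal P$ for $S=\{1,2\}$. ∎

## VI. Summary

For independent erasures and honest-but-curious users, one message from each receiver, chosen without coordination, achieves the OT capacity region to within one bit per packet. No discussion of erasure patterns improves on it. For $1$-of-$2$ OT with unrestricted collusion, messages that depend on packet contents enlarge the region exactly when at least two erasure probabilities exceed $1/2$. For two such receivers, the gain in sum rate stays between two positive constants as the packet length grows.

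## VII. Discussion and Open Problems

- The exact value of $C_\ell$ remains unknown, including for $\ell=1$. Theorem 2 rules out both expressions in (1). It would also be of interest to know whether $C_\ell-\ell(d-\rho)$ converges, and to what.
- For $\ell=1$ and erasure probabilities close to one, the sum of the two single-receiver bounds in [1] is smaller than our upper bounds. We do not know whether both can be attained simultaneously there. For fixed erasure probabilities, Theorem 1 excludes this once $\ell$ is large enough.
- Lemma 3 relies on the receivers being independent given Alice's view. Correlated erasures or a private link between receivers would remove that independence, and our converse does not cover those models. Malicious users are also outside the scope of these results.

## Appendix: Proof of Lemma 1

The argument is the distributed form of the leftover hash lemma [4], [15]. Since $\mathcal R_\ell$ is closed, we may scale $R$ down slightly. After omitting the strings of receivers with rate zero, (7) is then strict for every nonempty forbidden set.

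Repeat the round $r=\lfloor n/n_0\rfloor$ times, with the same choices and fresh randomness. Set $m_i=\lfloor rn_0R_i\rfloor$. Alice draws independent universal$_2$ hash functions $F_{i,u}$ with $m_i$ output bits. She publishes them together with
$$K_{i,u}\oplus F_{i,u}(B_{i,u}^r),$$
where $B_{i,u}^r$ lists the raw keys from all repetitions. By (R1), decoding is exact. By (R2), the mutual informations in (4) are zero.

For (3), fix $T\in\mathcal T$ and condition on $U=\mathbf u$. Let $\mathcal S^*$ be the largest forbidden set, and put $m_{\mathcal S}=\sum_{(i,u)\in\mathcal S}m_i$. Let $v$ be a value of the coalition's view of the $r$ rounds, and let $b$ be a value of $B^r_{\mathcal S^*}$. Call $(b,v)$ *typical* if
$$P(b_{\mathcal S}\mid v)\le2^{-m_{\mathcal S}-\delta r}\qquad\text{for all nonempty }\mathcal S\subseteq\mathcal S^*.$$
The rounds are independent and identically distributed given $\mathbf u$. For small enough $\delta>0$, Chernoff's bound shows that atypical pairs have exponentially small probability.

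Fix $v$, and restrict $P(\cdot|v)$ to typical $b$. Let the restriction have mass $\sigma\le1$. Under two independent copies of it, pairs that agree on a nonempty $\mathcal S$ have total weight at most $2^{-m_{\mathcal S}-\delta r}$. If a pair agrees exactly on $\mathcal S$, all its hashes collide with probability at most $2^{m_{\mathcal S}-m_{\mathcal S^*}}$. The expected collision weight is therefore at most
$$2^{-m_{\mathcal S^*}}\big(\sigma^2+2^{|\mathcal S^*|-\delta r}\big).$$
By the Cauchy–Schwarz inequality, the expected $L^1$ distance between the hashed restriction and $\sigma$ times the uniform law is at most $2^{(|\mathcal S^*|-\delta r)/2}$.

Thus the pads indexed by $\mathcal S^*$ are exponentially close to uniform, given $v$ and the hash functions. They have $O(r)$ bits, so their conditional entropy is $m_{\mathcal S^*}-o(1)$. The remaining pads are known to the coalition, and the corresponding ciphertexts disclose only its chosen strings. Hence $I(\bar K_T;V_T\mid U)\to0$.

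Since $\bar K_T$ is independent of $U$ and $I(U_{T^c};V_T)=0$, condition (3) follows. ∎
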